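# PIROUETTE: Certifying Differential Privacy for $L_2$-Bounded Queries Without Proving the Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified differential privacy (DP) lets a regulator confirm that a server added the noise it promised. Current protocols, including the recent NOISETTE, prove in zero knowledge that each noise sample was computed correctly. We ask how much of this proof is necessary.

For vector queries with bounded $L_2$ sensitivity, we show that no nonlinear statement needs to be proved. In our protocol, PIROUETTE, the server commits to raw noise. The regulator rotates it at random, inspects $q$ coordinates, and divides the rest by their norm. The result follows a multivariate Student distribution for every nonzero committed vector. Over a prime field, a correctly rounded floating-point release of $d$ committed fixed-point values takes $d+q+1$ commitments and one linear opening. We assume that the two parties do not collude and that the regulator keeps its view from the public. The server may abort, and the regulator's view is differentially private rather than zero-knowledge.

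We also prove that PIROUETTE is asymptotically optimal among protocols that inspect $q$ linear forms of raw Gaussian noise and then add a linear image of that noise to the query. Fix $\varepsilon$, and let $\delta\to0$ with $q\to\infty$, $q/\ln(1/\delta)\to\kappa$ and $d/\ln(1/\delta)\to\infty$. The best mean squared error, relative to the uncertified Gaussian mechanism, tends to an explicit function $C^*(\kappa)$. It equals $2$ at $\kappa=0$ and behaves as $1+1/\kappa$ for large $\kappa$.

## 1 Introduction

The guarantee of differential privacy [DMNS06] rests on noise that only the data curator sees. A curator who wants better accuracy can add less of it. Certified DP [BC23, BGKW24] removes this option: the curator commits to its data and randomness, and convinces a verifier that the release follows the promised mechanism.

For continuous noise, the state of the art is NOISETTE, by Pang et al. [PGL+26]. It replaces deep sampling circuits with table lookups, and it accounts for the floating-point (FP) leakage found by Mironov [Mir12]. Like its predecessors, it has the parties toss coins and then proves that a sampler was run on them. This approach has two costs.

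- *Proofs for every coordinate.* Each sample needs committed random bits, two comparisons, and a lookup. In the largest experiment of [PGL+26], a coordinate uses more than 170 committed random bits and about 1.2 KB of communication.
- *Numerical work inside the proof.* The final FP rounding must be proved exactly. The staircase approximation that keeps the table small also inflates the sensitivity, by about 13% in that experiment.

A cheaper idea is to inspect part of the noise and test it statistically. A test, however, leaves the curator some freedom. It can vary the noise level with the data, by an amount that a small sample misses but a million published coordinates reveal.

### 1.1 Contributions

We use the inspected noise to rescale the rest, which removes this freedom. Table 1 compares the resulting protocol with earlier ones.

**Certification by Rotation.** In real arithmetic, PIROUETTE forces the noise to be exactly multivariate Student, and the prover can only choose whether to abort (Theorem 1). For $\varepsilon\le1$ and $0<c\le1$, inspecting $O(\ln(2/\delta)/c)$ coordinates gives variance within a factor $1+c$ of the Gaussian calibration $(2\ln(1/\delta)+\varepsilon)/\varepsilon^2$ (Corollary 1). This number does not depend on the dimension.

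**Floating-Point Output from One Linear Opening.** For bounded fixed-point queries, we implement the protocol with linearly homomorphic commitments over a prime field. It has statistical error $5\cdot2^{-\lambda}$ and proves no multiplication, comparison, or lookup (Theorem 2). FP rounding is done in the clear.

**A Matching Lower Bound.** We define *audits*, in which the honest prover commits only to Gaussian noise, the verifier adaptively inspects $q$ linear forms, and a linear image of the noise is added to the query. The verifier may post-process arbitrarily. For fixed $\varepsilon$, as $\delta\to0$ with $q\to\infty$ and $d\gg\ln(1/\delta)$, we determine the optimal error of audits, including the constant (Theorem 3). PIROUETTE attains it.

| Method | Noise | Nonlinear statements proved per coordinate |
|---|---|---|
| [BC23, BGKW24] | Binomial | one bit proof for each coin |
| [STC+24] | Gaussian | Box–Muller circuit |
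| NOISETTE [PGL+26] | general additive | comparisons, lookup, FP rounding |
| **PIROUETTE** | multivariate Student | **none** |

Table 1: What the prover must prove about its noise.

NOISETTE remains more general. It supports other distributions and leaves the noise committed for later proofs. We count commitments and constraints, and make no claim about measured running time.

## 2 Background

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\lambda\ge1$ for the statistical security parameter, and TV for total variation distance. The query value is $f\in\mathbb R^d$. Outside §5 we scale its sensitivity to 1, so $f$ and $f'$ are neighbors if $\|f-f'\|\le1$. We set
$$\Lambda=\ln(1/\delta),\qquad \Lambda'=\Lambda+\varepsilon/2,\qquad \sigma_0^2=2\Lambda/\varepsilon^2 .$$

**Tail Bounds.** Let $Q(x)=\Pr[\mathcal N(0,1)>x]$. For $x,t\ge0$ we have $Q(x)\le e^{-x^2/2}$ and $Q(x+t)\le e^{-xt}Q(x)$. Also $Q(x)=e^{-(1+o(1))x^2/2}$ as $x\to\infty$. By [LM00],
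$$\Pr[\chi_k^2\ge k+2\sqrt{kx}+2x]\le e^{-x},\qquad \Pr[\chi_k^2\le k-2\sqrt{kx}]\le e^{-x}.\tag{1}$$

**Differential Privacy.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(f)\in S]\le e^\varepsilon\Pr[\mathcal M(f')\in S]+\delta$ for all neighbors and all events $S$. A mechanism within TV $\eta$ of $\mathcal M$ on every input is then $(\varepsilon,\delta+(1+e^\varepsilon)\eta)$-DP.

The smallest valid $\delta$ for $f+\mathcal N(0,VI)$ is $\delta_G(V)=\mathbb E(1-e^{\varepsilon-\mathcal L})_+$, where $\mathcal L\sim\mathcal N(1/(2V),1/V)$ is the privacy loss [BW18]. It is non-increasing in $V$, and we put $\delta_G(0)=1$. For each $\gamma>0$ it lies between $(1-e^{-\gamma})\Pr[\mathcal L>\varepsilon+\gamma]$ and $\Pr[\mathcal L>\varepsilon]$. Hence
$$\delta_G(V)\le e^{\varepsilon/2-\varepsilon^2V/2},\qquad \delta_G(V)=e^{-(1+o(1))\varepsilon^2V/2}\quad(V\to\infty).\tag{2}$$
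For fixed $\varepsilon$ and $\delta\to0$, the uncertified Gaussian mechanism therefore has variance $(1+o(1))\sigma_0^2$.

**Linear Commitments.** The functionality $\mathcal F_{\mathsf{lin}}$ stores committed elements of $\mathbb F_p$. When both parties supply the same coefficients, it gives the verifier that linear combination of the stored elements. It reveals nothing else. It models Pedersen commitments [Ped91] and the VOLE commitments of [YSWW21], without their multiplication proofs.

## 3 Overview

Consider a server that must release a noisy sum of committed gradients. It commits to a vector $z$ with $d+q$ coordinates, which it claims is Gaussian. A dishonest server controls the direction of $z$ and its length. A random rotation chosen by the regulator erases the direction. Dividing $d$ rotated coordinates by the norm of the other $q$ erases the length.

An honest server loses little by cooperating. Its rotated vector is again Gaussian, so the inspected coordinates are independent of those that protect the data.

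**Threat Model.** We use the parties of [PGL+26]. Honest clients fix a commitment to $f$. The prover $\mathcal P$ knows the data, and the verifier $\mathcal V$ does not. Either may be malicious, but they do not collude.

An honest verifier keeps its coins and messages from the public. NOISETTE needs its seed kept secret for the same reason: if the prover fixes its own coins, the seed determines the noise. In both protocols the prover sees the noise and may visibly abort. We want two guarantees.

- *Privacy.* If $\mathcal P$ is honest, the view of $\mathcal V$ is $(\varepsilon,\delta)$-DP.
- *Soundness with error $\eta$.* There is an $(\varepsilon,\delta)$-DP mechanism $\mathcal M$ such that, for every prover, dataset, and set $S$,
$$\Pr[\mathcal V\text{ publishes an element of }S]\le\Pr[\mathcal M(f)\in S]+\eta .$$

If a run ends without publication with probability at most $\beta$, soundness puts its outcome within TV $\beta+\eta$ of $\mathcal M(f)$. This is a guarantee of the kind required in [BGKW24]. It excludes too much noise as well as too little.

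## 4 Certifying Noise by Rotation

In this section, commitments hold real numbers and linear forms are opened exactly. We remove this assumption in §5.

### 4.1 PIROUETTE Protocol Design

> **Protocol $\Pi_{\mathsf{rot}}$**
>
> **Input:** committed $f\in\mathbb R^d$; parameters $q\ge1$, $s>0$, $\tau\ge0$, $h\in(0,\infty]$. Let $n=d+q$.
>
> 1. $\mathcal P$ commits to $z\leftarrow\mathcal N(0,I_n)$.
> 2. $\mathcal V$ sends a uniformly random orthogonal matrix $O$, and $\mathcal P$ checks that it is orthogonal. Write $Oz=(a,w)\in\mathbb R^d\times\mathbb R^q$.
> 3. $\mathcal P$ opens $w$. The run stops if $w=0$ or $\|w\|^2>h$.
> 4. $\mathcal P$ opens $y=f+s\,a/\|w\|$.
>
> **Output:** $\mathcal V$ publishes $y+\mathcal N(0,\tau^2I_d)$.

Figure 1: PIROUETTE in real arithmetic.

Step 4 is linear because both parties already know $w$. The basic protocol has $h=\infty$ and $\tau=0$. Other values are needed only for the optimal constant in §6. For independent standard Gaussians $g,g''\in\mathbb R^d$ and $g'\in\mathbb R^q$, define
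$$T=s\,g/\|g'\|+\tau g'' .$$
For $q\ge3$, $\mathbb E\|T\|^2=d\,(s^2/(q-2)+\tau^2)$.

**Theorem 1** (Security of $\Pi_{\mathsf{rot}}$)**.**

*(a) For every prover and every $S$, $\Pr[\mathcal V\text{ publishes an element of }S]\le\Pr[f+T\in S]$.*

*(b) If $\mathcal P$ is honest, the view of any verifier is a post-processing of $(g',\,f+sg/\|g'\|)$, with the second entry omitted when $\|g'\|^2>h$. For finite $h$, this is in turn a post-processing of $f+\mathcal N(0,(s^2/h)I)$.*

*(c) An honest run stops with probability $\Pr[\chi_q^2>h]$.*

### 4.2 Privacy of Student Noise

The noise $T$ is Gaussian with a random variance, so its privacy depends on how often that variance is small. For $0<u\le1$ and $\kappa\ge0$, define
$$I(u)=\tfrac12\left(\tfrac1u-1+\ln u\right),\qquad C^*(\kappa)=\sup_{0<u\le1}\big[\,2-u-\kappa I(u)\,\big].$$
Then $C^*(0)=2$, and for $\kappa>0$,
$$C^*(\kappa)=2-2u_\kappa-\tfrac\kappa2\ln u_\kappa\ \le\ 1+\tfrac1\kappa,\qquad u_\kappa=\tfrac14\big(\sqrt{\kappa^2+8\kappa}-\kappa\big).\tag{3}$$

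**Lemma 1.** *Let $L>0$ and $s^2\ge2qL/\varepsilon^2$. The pair $(g',f+T)$ is $(\varepsilon,\delta)$-DP with*
$$\delta=\exp\!\big(\varepsilon/2-\varepsilon^2\tau^2/2-L\,(2-C^*(q/L))\big).$$

**Corollary 1** (DP Guarantee of PIROUETTE)**.** *Take $h=\infty$ and $\tau=0$, so that honest runs always publish.*

*(a) Let $0<c\le1$, $q\ge\max\{3,4\Lambda'/c\}$ and $s^2=2(1+c)q\Lambda'/\varepsilon^2$. Then $\Pi_{\mathsf{rot}}$ is $(\varepsilon,\delta)$-private and sound with error $0$. Its variance per coordinate is $(1+c)\frac{q}{q-2}\cdot2\Lambda'/\varepsilon^2$.*

*(b) If $s^2\ge\sigma^2(q+2\sqrt{qx}+2x)$, then $(g',f+T)$ is within TV $e^{-x}$ of a post-processing of $f+\mathcal N(0,\sigma^2I)$.*

Part (b) lets one reuse any analysis of the Gaussian mechanism. Appendix A proves the results of this section.

## 5 Extension to Finite Fields and Floating-Point Output

Running Figure 1 with a rounded matrix would raise three problems. The noise would lie on a sparse lattice, which can expose the low bits of $f$ [Mir12, FW26]. A dishonest commitment could wrap around modulo $p$. A dense rotation would also take quadratic time.

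We instead have the prover announce roundings of the ideal values $w$ and $y$. One masked linear combination then checks the announcement against the commitment.

### 5.1 A Fast Rotation

Let $n$ be even. A *layer* pairs the coordinates by a uniformly random perfect matching and rotates each pair by an independent uniform multiple of $2\pi/2^b$. Let $\mathcal O_\xi$ be the distribution of a product of $\ell$ independent layers, where
$$\ell=\lceil\log_{4/3}(32\,n\,2^\lambda/\xi^4)\rceil,\qquad b=\lceil\log_2(2\pi\ell/\xi)\rceil .$$

**Lemma 2.** *For $0<\xi<1$ and every unit vector $x$, one can couple $O\leftarrow\mathcal O_\xi$ with a uniform unit vector $v$ so that $\Pr[\|Ox-v\|>\xi]\le2^{-\lambda}$.*

This is the known contraction of the parallel Kac walk [PS17, LQS+24]. Appendix B includes the proof for completeness.

### 5.2 Checking the Release with One Opening

Let $f\in\mathbb Z^d$ with $\|f\|_\infty\le F$ for an integer $F\ge1$. Let $s\ge1$, $\tau$, and any finite $h$ be rational. For sensitivity $\Delta$, the values of $s$ and $\tau$ from §4 are multiplied by $\Delta$ and rounded up.

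The output format is a step function $\mathsf{fp}$ with at most $J\ge1$ rational breakpoints, applied to each coordinate. Rescaling followed by FP32 rounding has $J\le2^{32}$.

Put $H=2^\lambda$ and choose a rational $\omega\in[1/(2H),1]$ with $\Pr[\chi_q^2<4\omega^2]\le1/H$. The choice $\omega=1/(2H)$ always works. Define
$$Z=\lceil\sqrt n+\sqrt{2\lambda}\,\rceil,\qquad U=H(3nH+dF+1),\qquad K=\lceil12n^2ZJHU/\omega^2\rceil,$$
$$X=4Z\sqrt n\,(F+Z/\omega),\qquad \nu=6U\sqrt n/K .$$
Let $p$ be any prime above $4H^2KX$.

> **Protocol $\Pi_{\mathsf{fp}}$**
>
> **Input:** $f$, committed in $\mathcal F_{\mathsf{lin}}$, and the parameters above. Either party stops on a malformed message.
>
> 1. $\mathcal P$ draws $\zeta\leftarrow\mathcal N(0,I_n)$ and $m\leftarrow\{-U,\dots,U\}$. It commits to $m$ and to $z$, the nearest integer vector to $K\zeta$.
> 2. $\mathcal V$ sends the layers of $O\leftarrow\mathcal O_{\nu/(2X)}$.
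> 3. $\mathcal P$ sets $(a,w)=O\zeta$ and $y=f+sa/\|w\|$, and stops if $\|w\|^2>h$. It sends $\hat w$ and $\hat y$, obtained by rounding $w$ to the nearest multiples of $\omega/(KZ)$ and $y$ to the nearest multiples of $s/(KZ)$.
> 4. $\mathcal V$ rejects unless $\omega\le\|\hat w\|\le2Z$ and $\|\hat y\|_\infty\le F+sZ/\omega$. It sends $r\leftarrow\{0,\dots,H-1\}^n$.
> 5. Let $\theta=\|\hat w\|/s$ and $Or=(r',r'')\in\mathbb R^d\times\mathbb R^q$. By a fixed algorithm, both parties compute $\alpha\in\mathbb Z^d$ and $t\in\mathbb Z$ with
> $$\|\alpha-K\theta r'\|_\infty\le1,\qquad |t-K\theta\langle r',\hat y\rangle-K\langle r'',\hat w\rangle|\le1 .$$
> They open $o=\langle r,z\rangle+\langle\alpha,f\rangle+m-t$.
>
> **Output:** if $o\in[-2U,2U]$ modulo $p$, then $\mathcal V$ publishes $\mathsf{fp}(\hat y+\mathcal N(0,\tau^2I_d))$.

Figure 2: PIROUETTE over a prime field.

All messages are finite. The parties draw Gaussian digits on demand [Kar16] and refine intervals until each rounding is determined [HDH+22]. This ends almost surely, because ties have probability zero.

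### 5.3 Security and Privacy Analysis

One opening does not show that $z$ is small. For example, a coordinate near $p/2$ looks small whenever its challenge is even. The opening does show that $z$ encodes a fixed *real* vector consistent with the announcement. That suffices, because the rotation argument applies to every nonzero real vector.

**Theorem 2** (Security of $\Pi_{\mathsf{fp}}$)**.** *In the $\mathcal F_{\mathsf{lin}}$-hybrid model, with $n=d+q$ even and the parameters of §5.2:*

*(a) For every prover and every $S$,*
$$\Pr[\mathcal V\text{ publishes an element of }S]\le\Pr[\mathsf{fp}(f+T)\in S]+5\cdot2^{-\lambda}.$$

*(b) If $\mathcal P$ is honest, the view of any verifier is within TV $3\cdot2^{-\lambda}$ of a post-processing of the pair in Theorem 1(b).*

*(c) An honest run fails to publish with probability at most $\Pr[\chi_q^2>h]+2\cdot2^{-\lambda}$.*

*(d) The protocol uses $n+1$ commitments and one opening. One can take $\log p=O(\lambda+\log(nFJ))$. Each party applies $O$ to at most two vectors, using $O(n\log p)$ planar rotations.*

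The proof is in Appendix C. Since $\mathsf{fp}$ is post-processing, the guarantees of §4 carry over with these additive errors. Appendix E gives concrete parameters.

## 6 Optimal Trade-off Between Inspections and Error

We now show that, in the limit described below, no other use of $q$ inspections gives better accuracy.

**Definition 1** (Audit)**.** *An audit with $q$ inspections is a real-arithmetic protocol of the following form, defined for all $f\in\mathbb R^d$.*

1. *$\mathcal P$ commits to $z\in\mathbb R^n$, where $n$ is arbitrary. An honest prover draws $z\leftarrow\mathcal N(0,I_n)$.*
2. *$\mathcal V$ adaptively chooses $q$ linear forms and learns their values on $z$. Let $\pi$ consist of these values and all of $\mathcal V$'s coins.*
3. *Depending on $\pi$, the run stops, or $\mathcal V$ learns $y=f+A(\pi)z$ for a matrix $A(\pi)$.*
4. *Depending on $(\pi,y)$, $\mathcal V$ publishes a vector or nothing.*

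*The audit has overhead $C$ if it is $(\varepsilon,\delta)$-private, it is sound with error $\delta$, and on every $f$ an honest run publishes with probability at least $1/2$, with mean squared error at most $Cd\sigma_0^2$ given publication.*

This class includes cut-and-choose with any statistical test. It also lets the verifier add its own noise, from any distribution.

**Theorem 3** (Optimal Overhead)**.** *Fix $\varepsilon>0$ and $\kappa\in[0,\infty)$. Let $\delta\to0$, with $q\to\infty$, $q/\Lambda\to\kappa$ and $d/\Lambda\to\infty$. The infimum of the overhead over audits with $q$ inspections tends to $C^*(\kappa)$.*

*The limit is attained by $\Pi_{\mathsf{rot}}$, with soundness error $0$ and honest stopping probability $o(1)$. The lower bound needs privacy only against the honest verifier, and soundness only against provers that scale their Gaussian noise down by a fixed factor.*

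| $\kappa$ | 0 | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|---|
| $C^*(\kappa)$ | 2 | 1.680 | 1.347 | 1.080 | 1.010 |

Table 2: Optimal overhead with $\kappa\ln(1/\delta)$ inspections.

With $o(\ln(1/\delta))$ inspections, an audit thus pays the same factor 2 as when each party adds a full share of noise. At the other end, $I(u)\sim(1-u)^2/4$ near $u=1$ gives $C^*(\kappa)=1+(1-o(1))/\kappa$. So the inspection count in Corollary 1(a) has the optimal order.

The formula has a direct explanation. Privacy against the verifier forces the honest prover to supply variance about $\sigma_0^2$. A prover that multiplies this variance by $u$ looks honest with probability about $\delta^{\kappa I(u)}$. When it does, the relative error drops to $C-1+u$. The next lemma limits how often a private mechanism can be that accurate.

**Lemma 3** (Accurate Outputs Are Rare)**.** *Fix $\varepsilon,\rho>0$, and let $\delta\to0$ with $d/\Lambda\to\infty$. Uniformly over $(\varepsilon,\delta)$-DP mechanisms $\mathcal M:\mathbb R^d\to\mathbb R^d$,*
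$$\limsup_{R\to\infty}\ \Pr_{f\leftarrow\mathcal N(0,R^2I)}\big[\|\mathcal M(f)-f\|^2\le\rho\,d\sigma_0^2\big]\le\delta^{\,1-\rho-o(1)} .$$

Comparing the two probabilities gives $\kappa I(u)\ge1-(C-1+u)$ for every $u$, which says $C\ge C^*(\kappa)$. Appendix D contains the full proofs.

The restriction to raw noise matters. A prover that commits to auxiliary values can prove quadratic statements about $z$ through linear queries [BBC+19]. Theorem 3 does not cover such protocols.

## 7 Related Work

We discuss earlier certification protocols first, and then the sources of our techniques.

**Certifying Differential Privacy.** Biswas and Cormode [BC23] and Bell et al. [BGKW24] certify Binomial noise. Shamsabadi et al. [STC+24] prove a Box–Muller computation, Sun and He [SH25] treat distributed mechanisms, and NOISETTE [PGL+26] handles general additive noise. All of them prove nonlinear statements for each sample.

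The closest work on inspection comes from secure computation. Anandan and Clifton [AC15] use cut-and-choose to generate Laplace noise between two parties. Fu and Wang [FW24] run a Kolmogorov–Smirnov test on contributed noise, and discuss the baseline in which every party adds a full share. We know of no earlier protocol in which inspection fixes the noise distribution for every nonzero committed vector, and of no earlier tight bound relating inspections to error.

**Rotations, Student Noise, and Linear Checks.** Cancelling an unknown scale with an independent estimate is Student's idea [Stu08]. Student noise has been used for DP with a trusted curator [BS19, RA19]. Random projections have been used to check the norms of clients' inputs [DCZ10, Tal22], and [Tal22] also settles for a differentially private view.

The coupling in Lemma 2 is due to Pillai and Smith [PS17], and its parallel form to Lu et al. [LQS+24]. Our single opening is an approximate form of Freivalds' check [Fre77]. Its analysis follows relaxed range proofs [CGKR22] in allowing small denominators modulo $p$.

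Dong et al. [DSZ21] and Wei et al. [WBP26] prove high-dimensional optimality of Gaussian noise among additive mechanisms. Lemma 3 uses a random-direction test in the spirit of [WBP26]. Our application needs it for arbitrary mechanisms and for events of probability $\delta^{\Theta(1)}$.

## 8 Conclusion

With a non-colluding verifier whose view stays private, noise for $L_2$-bounded queries can be certified without proving a sampler. A rotation, a rescaling, and one linear opening give a floating-point release with nearly Gaussian accuracy. Among audits of raw Gaussian noise, this method has asymptotically optimal error in high dimension.

## A Proofs for Section 4

*Proof of Theorem 1.*

**Corrupted prover.** Condition on the committed $z$. If $z=0$, the run stops. Otherwise $Oz/\|z\|$ is uniform on the sphere, so it has the distribution of $(g,g')/\|(g,g')\|$. The map $(a,w)\mapsto a/\|w\|$ is unchanged by positive scaling. Hence $a/\|w\|$ has the distribution of $g/\|g'\|$, and the value that a completed run would publish is distributed as $f+T$. Stopping only removes probability. This proves (a).

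**Honest prover.** The verifier chooses $O$ independently of $z$. Given its coins, $(a,w)$ is therefore standard Gaussian. This gives (c) and the first part of (b).

For the second part, start from $f+\mathcal N(0,(s^2/h)I)$ and draw $g'$. If $\|g'\|^2\le h$, add independent Gaussian noise of variance $s^2/\|g'\|^2-s^2/h$. Otherwise output only $g'$. ∎

*Proof of Eq. (3).* We have $I'(u)=-(1-u)/(2u^2)$. For $\kappa>0$, the derivative of $2-u-\kappa I(u)$ thus decreases from $+\infty$ to $-1$ on $(0,1]$. It vanishes when
$$2u^2=\kappa(1-u),\tag{4}$$
that is, at $u_\kappa$. There $\kappa I(u)=u+\frac\kappa2\ln u$, which gives the closed form.

Integrating $-I'(u)\ge(1-u)/2$ gives $I(u)\ge(1-u)^2/4$. So $C^*(\kappa)\le1+\max_x(x-\kappa x^2/4)=1+1/\kappa$. The closed form also shows that $C^*$ is continuous on $[0,\infty)$, and $u=1$ shows that $C^*\ge1$. ∎

*Proof of Lemma 1.* Given $g'$, the noise is Gaussian with variance $s^2/\|g'\|^2+\tau^2$. The distribution of $g'$ does not depend on $f$. By (2), the pair is DP with
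$$\delta\le e^{\varepsilon/2-\varepsilon^2\tau^2/2}\ \mathbb E\,e^{-Lq/\chi_q^2}.$$
Let $\kappa=q/L$ and $u=u_\kappa$. Apply $1/x\ge2u-u^2x$ at $x=\chi_q^2/q$, and then the moment generating function of $\chi^2_q$:
$$\mathbb E\,e^{-Lq/\chi_q^2}\le e^{-2Lu}(1-2u^2/\kappa)^{-q/2}=e^{-2Lu}u^{-q/2}=e^{-L(2-C^*(\kappa))}.$$
The two equalities use (4) and (3). ∎

*Proof of Corollary 1.* For (a), take $L=(1+c)\Lambda'$. By (3),
$$L(2-C^*(q/L))\ge L-L^2/q\ge(1+c)\Lambda'-\tfrac14(1+c)^2c\Lambda'\ge\Lambda'.$$
So $(g',f+T)$ is $(\varepsilon,\delta)$-DP by Lemma 1, and Theorem 1 gives privacy and soundness.

For (b), Eq. (1) gives $s^2/\|g'\|^2\ge\sigma^2$ except with probability $e^{-x}$. In that case, add the missing variance as in the proof of Theorem 1. ∎

## B Proof of Lemma 2

First use angles uniform on $[0,2\pi)$. Run one walk from $x$ and another from a uniform unit vector $v$, with the same matchings. For each matched pair, draw a uniform direction $\phi$, and rotate that pair of coordinates in both walks to point in direction $\phi$. A zero pair is treated as having direction $0$.

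In each walk the angles are uniform and independent given the past. Both walks therefore have the correct distribution, and $v$ stays uniform.

Let $D_i=x_i^2-v_i^2$. Then $\sum_iD_i=0$, and initially $\|D\|^2\le2$. A layer replaces $(D_i,D_j)$ by $(D_i+D_j)(\cos^2\phi,\sin^2\phi)$, and $\mathbb E(\cos^4\phi+\sin^4\phi)=3/4$. Averaging over the matching,
$$\mathbb E\sum_{\text{pairs}}(D_i+D_j)^2=\|D\|^2+\frac1{n-1}\sum_{i\ne j}D_iD_j\le\|D\|^2 .$$
After $\ell$ layers, $\mathbb E\|D\|^2\le2(3/4)^\ell$.

After any layer $x_iv_i\ge0$, so $(x_i-v_i)^2\le|D_i|$ and $\|x-v\|^4\le n\|D\|^2$. By Markov's inequality, the final distance exceeds $\xi/2$ with probability at most $32n(3/4)^\ell/\xi^4\le2^{-\lambda}$.

Finally, round the angles of the first walk to the nearest multiples of $2\pi/2^b$. This produces $\mathcal O_\xi$ and changes the product by at most $\ell\pi/2^b\le\xi/2$ in operator norm. ∎

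## C Proof of Theorem 2

Part (d) follows from the parameters. For the other parts, fix integer representatives of $z$ and $m$, and define
$$\hat x=(\theta(\hat y-f),\ \hat w),\qquad \mathbf e=z-KO^{\mathsf T}\hat x .$$
Since $\langle r,O^{\mathsf T}\hat x\rangle=\langle Or,\hat x\rangle$, the integer $o$ in Step 5 satisfies
$$|o-m-\langle r,\mathbf e\rangle|\le dF+1.\tag{5}$$
If the checks in Step 4 pass, then $s\ge1$ gives
$$\|\hat x\|\le(2Z/s)\sqrt d\,(2F+sZ/\omega)+2Z\le X.\tag{6}$$
The choice of $K$ gives
$$\nu\le\omega^2/(2n^{3/2}ZJH).\tag{7}$$

### C.1 Honest prover

For any $O$, Eq. (1) and the choice of $\omega$ show that $\|\zeta\|\le Z$ and $\|w\|\ge2\omega$, except with probability $2/H$. Assume both. The rounding errors satisfy
$$\|\hat w-w\|\le\frac{\omega\sqrt q}{2KZ}\le\frac\omega2,\qquad \|\hat y-y\|\le\frac{s\sqrt d}{2KZ}.$$
Also $\|y-f\|\le sZ/(2\omega)$, so the checks in Step 4 pass. Next,
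$$\|\theta(\hat y-f)-a\|\le\frac{\|\hat w-w\|}{\|w\|}\|a\|+\theta\|\hat y-y\|\le\frac{\sqrt q}{4K}+\frac{\sqrt d}{K}.$$
Together with $\|\hat w-w\|\le\sqrt q/(2K)$ and $\|z-K\zeta\|\le\sqrt n/2$, this gives $\|\mathbf e\|\le3\sqrt n$. By (5), every legal challenge has
$$|o-m|\le3nH+dF+1=U/H .$$
Thus $|o|\le2U$, which proves (c).

The mask $m$ is independent of $o-m$ and of the earlier view. Replacing $o$ by a fresh uniform element of $\{-U,\dots,U\}$ therefore changes the view by at most $1/H$ in TV, outside the event of probability $2/H$ above. All other messages of $\mathcal P$ are roundings of the pair in Theorem 1(b). This proves (b).

### C.2 Corrupted prover

Fix the dataset and the prover's coins, and hence $z$ and $m$.

**Extracting a real vector.** Let $\Gamma=\{pj/k: j\in\mathbb Z,\ 1\le k<H\}$. Distinct points of $\Gamma$ are more than $p/H^2$ apart. Let $\gamma_i$ be a point of $\Gamma$ nearest to $z_i$, and put $\tilde z_i=(z_i-\gamma_i)/K$. The vector $\tilde z$ is fixed before $O$ is drawn.

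Fix $O$ and an announcement that passes Step 4. We claim that if $\|O\tilde z-\hat x\|>\nu$, then $\mathcal V$ accepts with probability at most $1/H$ over $r$.

Suppose that two accepted challenges differ only in coordinate $i$, by $k\in[1,H)$. By (5), each puts $\langle r,\mathbf e\rangle+m$ within $3U$ of $p\mathbb Z$. So $k\mathbf e_i$ is within $6U$ of $p\mathbb Z$, and $\mathbf e_i$ is within $6U$ of some $\gamma\in\Gamma$. By (6),
$$|z_i-\gamma|\le KX+6U\le2KX<p/(2H^2).$$
Hence $\gamma=\gamma_i$, and
$$|\tilde z_i-(O^{\mathsf T}\hat x)_i|=|\mathbf e_i-\gamma_i|/K\le6U/K .$$
If $\|O\tilde z-\hat x\|>\nu$, this inequality fails for some $i$. For every setting of the other coordinates, at most one value of $r_i$ is then accepted. This proves the claim.

**Coupling with the ideal noise.** Apply Lemma 2 to the direction of $\tilde z$, chosen arbitrarily if $\tilde z=0$. This gives a uniform unit vector $v=(v',v'')\in\mathbb R^d\times\mathbb R^q$. Put $T_0=sv'/\|v''\|$ and $T=T_0+\tau g''$, where $\tau g''$ is the verifier's own noise. This $T$ has the distribution in §4. Let $\xi=2s\nu Z/\omega^2$. We exclude four events.

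1. $\mathcal V$ accepts although $\|O\tilde z-\hat x\|>\nu$. This has probability at most $1/H$ by the claim.
2. $\big\|O\tilde z-\|\tilde z\|v\big\|>\|\tilde z\|\nu/(2X)$. This has probability at most $1/H$ by Lemma 2.
3. $\|T_0\|>sZ/(2\omega)$. This has probability at most $2/H$, as in §C.1.
4. Some coordinate of $f+T$ is within $\xi$ of a breakpoint of $\mathsf{fp}$. Each coordinate has density at most $\mathbb E\|g'\|/(s\sqrt{2\pi})\le\sqrt q/(2s)$. By (7), the probability is at most $dJ\xi\sqrt q/s\le1/H$.

Suppose that $\mathcal V$ accepts and none of these events occurs. Then $\|\tilde z\|\le X+\nu\le2X$, so $(a,w):=\|\tilde z\|v$ is within $2\nu$ of $\hat x$. In particular $\|w\|\ge\omega-2\nu>0$, and $T_0=sa/\|w\|$.

Write $\hat a=\theta(\hat y-f)$, so that $\hat y-f=s\hat a/\|\hat w\|$. Then
$$\|\hat y-f-T_0\|\le\frac{s}{\|\hat w\|}\left(\|\hat a-a\|+\frac{\|a\|}{\|w\|}\|\hat w-w\|\right)\le\frac{2s\nu}{\omega}\Big(1+\frac Z{2\omega}\Big)\le\xi .$$
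Since event 4 does not occur, $\mathsf{fp}(\hat y+\tau g'')=\mathsf{fp}(f+T)$. The excluded events have total probability at most $5/H$, which proves (a). ∎

## D Proofs for Section 6

### D.1 Proof of Lemma 3

Let $x=\mathcal M(f)-f$ with $f\leftarrow\mathcal N(0,R^2I)$. For $\|v\|\le1$, the distributions of $f$ and $f-v$ are within TV $1/R$. Applying DP to these two inputs shows that, for every $\psi:\mathbb R^d\to[0,1]$,
$$\mathbb E\,\psi(x)\le e^\varepsilon\,\mathbb E\,\psi(x-v)+\delta+e^\varepsilon/R.\tag{8}$$

**The test.** Fix $0<\gamma<1/10$, and set
$$\beta=\gamma\varepsilon,\quad d'=(1+\gamma)d,\quad r_0=\sigma_0\sqrt{\rho d},\quad r_1=r_0+\frac\Lambda\beta,\quad \theta=\frac{(\varepsilon+2\beta)\,r_1}{(1-3\gamma)\,d'} .$$
Since $d/\Lambda\to\infty$, we have $r_1/r_0\to1$ and $\theta\to0$. Assume $\theta\le\gamma$. Define
$$W(x)=e^{-\beta(\|x\|-r_0)_+},\qquad \psi_v(x)=W(x)\,\mathbf 1\big[\langle x,v\rangle\ge\theta\|x\|\big].$$
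Draw $v\leftarrow\mathcal N(0,I/d')$ independently of $x$. By (1), for large $\Lambda$ we have $1-2\gamma\le\|v\|^2\le1$ except with probability $\delta$. For such $v$,
$$\psi_v(x-v)\le e^\beta\,W(x)\,\mathbf 1\big[\langle x,v\rangle\ge\theta\|x\|+1-3\gamma\big].\tag{9}$$

**Averaging over $v$.** For fixed $x$, the variable $\langle x,v\rangle$ is $\mathcal N(0,\|x\|^2/d')$. Let $p_0=Q(\theta\sqrt{d'})$. The indicator in $\psi_v(x)$ has mean at least $p_0$. If $0<\|x\|\le r_1$, the indicator in (9) has mean
$$Q\Big(\theta\sqrt{d'}+\frac{(1-3\gamma)\sqrt{d'}}{\|x\|}\Big)\le p_0\,e^{-\theta(1-3\gamma)d'/r_1}=p_0\,e^{-\varepsilon-2\beta}.$$
That indicator vanishes at $x=0$. If $\|x\|>r_1$, then $W(x)\le\delta$.

Apply (8) to $\psi_v$, use (9), and average. The exceptional $v$ contribute at most $\delta$, so
$$p_0\,\mathbb EW\le e^{-\beta}p_0\,\mathbb EW+(e^{\varepsilon+\beta}+2)\delta+e^\varepsilon/R .$$
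Since $\Pr[\|x\|\le r_0]\le\mathbb EW$, the limit superior in the lemma is $O_{\varepsilon,\gamma}(\delta/p_0)$.

Finally, $\varepsilon^2r_0^2/(2d)=\rho\Lambda$, so $\theta^2d'/2=(1+O(\gamma)+o(1))\rho\Lambda$. Hence $p_0=\delta^{(1+O(\gamma)+o(1))\rho}$. As $\gamma$ is arbitrary, the lemma follows. ∎

### D.2 Proof of Theorem 3: upper bound

The protocol $\Pi_{\mathsf{rot}}$ is an audit whose inspections are the last $q$ rows of $O$. Let $\sigma_1^2=2\Lambda'/\varepsilon^2$, and choose
$$h=q+q^{3/4},\qquad s^2=h\sigma_1^2,\qquad \tau^2=(C^*(q/\Lambda')-1)\,\sigma_1^2 .$$
Privacy follows from Theorem 1(b) and (2). Lemma 1 with $L=\Lambda'$ shows that $f+T$ is $(\varepsilon,\delta)$-DP, so Theorem 1(a) gives soundness with error $0$.

By Chebyshev's inequality, an honest run stops with probability at most $2/\sqrt q$. The mean squared error given publication is therefore at most
$$\frac{d\,(s^2/(q-2)+\tau^2)}{1-2/\sqrt q}=(C^*(\kappa)+o(1))\,d\sigma_0^2 .\qquad∎$$

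### D.3 Proof of Theorem 3: lower bound

Suppose that audits with a fixed overhead $C$ exist along a subsequence. Fix $0<u<1$ and $0<\gamma<1/10$. Let $\mathcal P_u$ commit to $z\leftarrow\mathcal N(0,uI)$ and otherwise follow the protocol. We write $\mathcal P_1$ for the honest prover.

**Normal form.** By Gram–Schmidt, we may take the inspected forms to be orthonormal. A redundant form is replaced by a fresh coordinate of $z$ that is otherwise unused, which affects none of the guarantees. Under $\mathcal P_u$, the answers $w$ then have distribution $\mathcal N(0,uI_q)$, independently of $f$ and of the verifier's coins.

Given $\pi$, the uninspected part of $z$ remains Gaussian. Thus
$$y=f+\mu+\sqrt u\,G,\qquad G\sim\mathcal N(0,\Sigma),$$
where $\mu$ and $\Sigma$ are functions of $\pi$ that do not depend on $u$. Set both to zero if the run stops. Let $y'=f+\sqrt u\,G$. A published vector can be written as $y'+b$ with $b=b(\pi,y')$, and its error is $b+\sqrt u\,G$.

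**Step 1: privacy forces large uninspected noise.** Under $\mathcal P_1$, compare $f=0$ with the $i$-th unit vector, using only $(\pi,y_i')$. The distribution of $\pi$ is the same for both inputs, so privacy gives
$$\mathbb E\big[\mathbf 1[\text{the run continues}]\ \delta_G(\Sigma_{ii})\big]\le\delta .$$
If $\operatorname{tr}\Sigma<(1-2\gamma)d\sigma_0^2$, then at least $\gamma d$ indices have $\Sigma_{ii}\le(1-\gamma)\sigma_0^2$. Averaging over $i$ and using (2),
$$\Pr\big[\text{the run continues and }\operatorname{tr}\Sigma<(1-2\gamma)d\sigma_0^2\big]\le\frac{\delta}{\gamma\,\delta_G((1-\gamma)\sigma_0^2)}=\delta^{\gamma-o(1)}.\tag{10}$$

**Step 2: many transcripts are accurate.** Draw $f\leftarrow\mathcal N(0,R^2I)$. Let $P_u^*$ be the distribution in which $(\pi,G)$ is generated with $\mathcal P_u$, but $y'\leftarrow\mathcal N(0,R^2I)$ is independent of them. Define $P_1^*$ in the same way.

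Each of these is within TV $\mathbb E\min\{1,\|G\|/R\}$ of the true distribution of $(\pi,G,y')$. For a fixed audit this tends to $0$ as $R\to\infty$. We write $o_R(1)$ for such terms.

Put $D=Cd\sigma_0^2/(1-2\gamma)$ and $B=3D/\gamma$. For fixed $b$ and $\Sigma$, the variable $Y=\|b+G\|^2$ has mean $\|b\|^2+\operatorname{tr}\Sigma$ and variance $2\operatorname{tr}\Sigma^2+4b^{\mathsf T}\Sigma b$. So $\mathbb EY^2\le3(\mathbb EY)^2$.

If $\mathbb EY>D$, apply $\min\{t,B\}\ge t-t^2/B$ at $t=DY/\mathbb EY\le Y$. This gives $\mathbb E\min\{Y,B\}\ge(1-\gamma)D$. The truncated error is bounded, so the accuracy guarantee transfers to $P_1^*$:
$$(1-\gamma)D\ P_1^*\big[\text{publish},\ \|b\|^2+\operatorname{tr}\Sigma>D\big]\le(1-2\gamma)D\ P_1^*[\text{publish}]+o_R(1).$$
Publication has probability at least $1/2-o_R(1)$, and $(1-2\gamma)/(1-\gamma)\le1-\gamma$. Hence
$$P_1^*\big[\text{publish},\ \|b\|^2+\operatorname{tr}\Sigma\le D\big]\ge\gamma/2-o_R(1).$$

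Let $\mathcal E$ be the event that $\mathcal V$ publishes and
$$\|b\|^2+\operatorname{tr}\Sigma\le D,\qquad \operatorname{tr}\Sigma\ge(1-2\gamma)d\sigma_0^2,\qquad \|w\|^2\le q+\gamma\Lambda .$$
It depends only on $(\pi,y')$. The last condition fails with probability at most $2q/(\gamma\Lambda)^2\to0$. Together with (10), this gives $P_1^*[\mathcal E]\ge\gamma/4$ for all large $\Lambda$ and then all large $R$.

**Step 3: shrinking the noise.** On $\mathcal E$, the likelihood ratio of $(\pi,y')$ under $P_u^*$ and $P_1^*$ is
$$u^{-q/2}\exp\!\big(-\tfrac12(1/u-1)\|w\|^2\big)\ge\exp\!\big(-qI(u)-\gamma\Lambda/(2u)\big).$$
Given $(\pi,y')\in\mathcal E$, the expected squared error under $P_u^*$ is
$$\|b\|^2+u\operatorname{tr}\Sigma\le(1-\gamma)\rho\,d\sigma_0^2,\qquad\text{where}\quad \rho=\frac{C/(1-2\gamma)-(1-u)(1-2\gamma)}{1-\gamma}.$$
Here $\rho>0$, because $\mathcal E$ is nonempty and the left side is positive on it. By Markov's inequality, the squared error is at most $\rho d\sigma_0^2$ with conditional probability at least $\gamma$.

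So the true execution with $\mathcal P_u$ publishes a vector with squared error at most $\rho d\sigma_0^2$ with probability at least
$$\tfrac14\gamma^2\exp\!\big(-qI(u)-\gamma\Lambda/(2u)\big)-o_R(1).$$
Apply soundness for each $f$, with $S$ the corresponding ball around $f$, and average over $f$. By Lemma 3, as $R\to\infty$ this probability is at most $\delta^{1-\rho-o(1)}+\delta$. Taking logarithms and letting $\Lambda\to\infty$,
$$\kappa I(u)+\gamma/(2u)\ge1-\rho .$$
As $\gamma\to0$, we have $\rho\to C-1+u$. Hence $C\ge2-u-\kappa I(u)$ for every $u\in(0,1)$, and so $C\ge C^*(\kappa)$. ∎

## E Parameter Setup

We take the largest dimension used in [PGL+26], $d=1{,}181{,}954$. We set $q=2^{17}$, $\lambda=40$, $F=J=2^{32}$, $h=\infty$ and $\tau=0$. By (1), $\omega=1$ is admissible.

**Noise.** Corollary 1(b) with $x=28$ matches a Gaussian mechanism of variance $\sigma^2$ using variance below $1.03\sigma^2$. The total statistical error per release is $e^{-28}+5\cdot2^{-40}<6\cdot10^{-12}$. For comparison, the bucket width $2^{-13}$ used in [PGL+26] calls for variance $(1+2^{-13}\sqrt d)^2\sigma^2\approx1.28\sigma^2$ under that paper's calibration.

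**Messages.** These parameters give $K<2^{229}$ and $4H^2KX<2^{365}$, so a 366-bit prime suffices. Each announced value fits in 272 bits. At one field element per commitment, the prover sends fewer than 90 bytes per released coordinate.

This count excludes the setup of the commitment scheme and the verifier's random messages, so it is not directly comparable to a measured total. Those messages are long. An implementation would expand them from seeds, as NOISETTE does, whereas our theorems assume that they are truly random.
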